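# A critical lag order for the coverage of rolling-origin conformal forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-step split conformal prediction refits a model on a rolling window of $r$ observations and calibrates on its latest $n$ forecast errors. We ask whether its validity depends on the number of lags $d$ in the model. For any stationary, irreducible, aperiodic finite-state Markov chain, we find a phase transition at $d=2\log r/H_2$, where $H_2$ is the Rényi entropy rate of order two. Let $r/n\to\rho\geq1$. Below the critical order, the worst-case miscoverage over all autoregressive learners is of order $\sqrt\alpha$ at nominal level $\alpha$. This requires no accuracy or stability of the learner and no reversibility of the chain. Above the critical order, the worst-case miscoverage exceeds $\rho/(1+\rho)$, however small $\alpha$ is. The critical order coincides with the threshold for reconstructing a sequence from its fragments.

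**Keywords:** Autoregression; Conformal prediction; Multi-step forecasting; Rényi entropy; Rolling window.

## 1 Introduction

Suppose that a series $z_t=(\boldsymbol x_t,y_t)$ is observed sequentially, and that at each origin a forecasting model is refitted to the latest $r$ observations. A quantile of the latest $n$ errors at horizon $h$ then determines the next prediction set. This is the **multi-step split conformal prediction** (MSCP) method of Wang & Hyndman (2024), a descendant of the empirical intervals of Williams & Goodman (1971). Wang & Hyndman prove long-run coverage for their feedback methods, but give no guarantee for MSCP. All their experiments have $r\geq n$, so refitting can make the scores dependent across the whole calibration set.

Their autoregressive setting suggests a natural class of learners: those that regress each observation on $d$ lags and ignore the order of the regression rows. Least squares, trees and neural networks with lagged inputs can all be used in this way. The lag order is normally chosen for accuracy. We ask whether it also determines validity.

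Let the data be a finite-state Markov chain, let $r/n\to\rho$, and put $d^*=2\log r/H_2$. We prove the following bounds on the limiting worst-case miscoverage.

- **Below $d^*$**, it is at most $\sqrt{c(\rho)\alpha}$. Here $c(\rho)\leq12$ for $\rho\geq1$, and $c(\rho)\to2$ as $\rho\to\infty$. For $\rho\geq1$ it is also at least $\frac2\pi\arcsin\sqrt\alpha$ (Proposition 3.7).
- **Above $d^*$**, it lies between $\rho/(1+\rho-\alpha)$ and $(\rho+\alpha)/(1+\rho)$ (Proposition 3.1).

The transition occurs within $O(\log\log r)$ lags of $d^*$. For example, take $\rho=4$, the ratio in Wang & Hyndman's expenditure study. Below the critical order, a nominal 99% set has limiting coverage above 82% for every learner. Above it, the worst-case coverage is just under 20%.

## 2 Related work

### 2.1 Conformal prediction for dependent data

Oliveira et al. (2024), Zheng & Proutiere (2024) and Zhai, Cheng & Wu (2026) study split conformal prediction for weakly dependent scores. The closest result allowing arbitrary refitting treats the learner as a score with memory $r$.

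**Theorem 2.1** (Barber & Pananjady (2025), Corollary 1). *For stationary data with mixing coefficients $\beta(\tau)$, $h=1$ and $r\leq n$, the miscoverage is at most*
$$\alpha+\min_{0\leq\tau\leq n-r}\left\{\frac{\tau+r}{n+1}+2\beta(\tau)\right\}.$$

This tends to $\alpha+\rho$ and gives no information when $\rho\geq1$. Other results assume more or change the method. Halkiewicz (2026) analyses rolling-origin calibration when fitted scores are close to oracle scores. Jiang et al. (2026) modify the jackknife and use stability. Cheng, Liang & Barber (2026) obtain coverage $1-2\alpha$ for sequentially trained models, using a different prediction set and exchangeable data.

A square-root bound is known for reversible chains.

**Theorem 2.2** (Chikina, Frieze & Pegden (2017)). *Let $X_0,\ldots,X_n$ be a stationary reversible Markov chain and $f$ a real function. The probability that at most $\alpha(n+1)$ indices $i$ satisfy $f(X_i)\geq f(X_0)$ is at most $\sqrt{2\alpha}$.*

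We borrow its counting argument and the use of random walks to show sharpness. The theorem itself does not apply, because the collections of regression rows in successive windows are in general neither Markov nor reversible.

### 2.2 Reconstructing a sequence from its fragments

The rows of an autoregression are the substrings of length $d+1$ in the window. Recovering a sequence from such substrings is a classical problem in DNA sequencing (Dyer, Frieze & Suen 1994; Arratia et al. 1996). Motahari, Bresler & Tse (2013) express its threshold through $H_2$, and Ukkonen (1992) describes the substring-preserving transpositions that we use.

Failure of reconstruction does not by itself imply coverage, since a learner might exploit partial information about time order. Our main task is to rule this out all the way up to the threshold. Theorems 2.1 and 2.2 are quoted for comparison and are not used in the proofs.

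## 3 Coverage of MSCP with autoregressive learners

### 3.1 Setup

Let $\{z_t\}_{t\in\mathbb Z}$ be a stationary, irreducible, aperiodic Markov chain on a finite set with at least two states, with transition matrix $P$. Let $\lambda\in(0,1)$ be the largest eigenvalue of $P_2=(P_{ij}^2)$, and set $H_2=-\log\lambda$. By the Perron–Frobenius theorem, each entry of $P_2^d$ is asymptotic to a positive multiple of $\lambda^d$. Chains of fixed higher order are covered by enlarging the state.

**Learners.** The window at origin $t$ is $z_{(t-r+1):t}$. Its *rows* form the multiset $\mathcal R_t$ of all vectors $z_{(u-d):u}$ contained in it. A *lag-$d$ score* is
$$S_t=\mathcal S\big(\mathcal R_t,\ z_{(t-d+1):(t+h)}\big),$$
where $\mathcal S$ is any real function. This includes the signed and absolute errors of recursive $h$-step forecasts from any model fitted to $\mathcal R_t$.

**Miscoverage.** Put $k=\lfloor\alpha(n+1)\rfloor$. At origin $t$, MSCP uses the $k$th largest of the latest $n$ observed scores as its threshold. It therefore misses exactly when
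$$N_t:=\#\{j:h\leq j<n+h,\ S_{t-j}\geq S_t\}<k.$$
By the ergodic theorem, $\mathbb P(N_0<k)$ is also the long-run miscoverage frequency. Let $\bar p$ be its supremum over all lag-$d$ scores.

**Asymptotics.** We fix $P$, $h$ and $\alpha\in(0,1)$. We let $r\to\infty$ with $r/n\to\rho\in(0,\infty)$ and $1\leq d=o(r)$. All $o(1)$ terms are uniform in $\mathcal S$, and "with high probability" means with probability $1-o(1)$.

*Remark.* Our lower bounds use integer scores $S_t$ that are known at time $t$. If $C$ exceeds the range of $y$, the forecast $-CS_t$ has error $y_{t+h}+CS_t$, which preserves every strict inequality between scores. The lower bounds thus hold for signed forecast errors.

### 3.2 Above the critical order

**Proposition 3.1.** *For any lag order, $\limsup\bar p\leq(\rho+\alpha)/(1+\rho)$. If $rd\lambda^{d/2}\to0$, then*
$$\liminf\bar p\geq\frac{\rho}{1+\rho-\alpha}.$$

The proof adapts two devices from string sampling: counting on a cycle (Kille et al. 2024) and selecting an extreme substring (Schleimer, Wilkerson & Aiken 2003).

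*Proof.* Put $g=\lfloor\sqrt r\rfloor$. On a cycle of length $T=r+n+2h+g$, give each configuration probability proportional to the product of its transition probabilities. Relative to the stationary chain, any $T-g$ consecutive values have density
$$\frac{P^{g+1}(z_{\rm last},z_{\rm first})}{\mathbb P(z_0=z_{\rm first})\operatorname{tr}P^T},$$
which tends uniformly to one. We may therefore compute miscoverage on the cycle.

If any origins miss, take the one with the smallest score. At most $k-1$ of its $n$ calibration origins can also miss. Hence at least $n-k+1$ origins on the cycle are covered. Rotation invariance gives $\bar p\leq1-(n-k+1)/T+o(1)$, which proves the upper bound.

For the lower bound, consider the substrings of length $d$ in the $O(r)$ observations that determine $N_0$. For every preceding state $z$, their conditional probabilities satisfy $\sum_w\mathbb P(w\mid z)^2=O(\lambda^d)$. By Cauchy–Schwarz, two disjoint substrings agree with probability $O(\lambda^d)$. If two overlapping substrings agree, the later one is determined by the observations preceding it, so this has probability $O(\lambda^{d/2})$. All the substrings are thus distinct, except with probability $O(r^2\lambda^d+rd\lambda^{d/2})=o(1)$.

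When they are distinct, the rows determine the window. Start from the last $d$ observations, find the unique row ending in them, and continue backwards.

Rank all possible strings of length $d$. For a window without repeats, define
$$S_t=r\times(\text{highest rank in the window})+(\text{time since that substring ended}),$$
and otherwise set $S_t=0$. This is a lag-$d$ score.

Let $j_0=n+h-k$. Suppose that there are no repeats, and that the highest-ranked substring in windows $-j_0,\ldots,0$ lies in window $0$. Then $S_{-j}<S_0$ for $1\leq j\leq j_0$, so $N_0\leq k-1$. Under a uniformly random ranking, the conditional probability of this location is
$$\frac{r-d+1}{r-d+1+j_0}\longrightarrow\frac{\rho}{1+\rho-\alpha}.$$
Some fixed ranking does at least as well as the average. □

### 3.3 Below the critical order

For the rest of this section, assume
$$r\lambda^{d/2}/d\to\infty.\tag{1}$$
We will show that, for the purpose of comparing scores, every learner behaves as if it saw an unordered collection of long independent blocks.

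#### 3.3.1 Rearranging a window

Fix a state $o$. Starting just after a visit to $o$, cut the series into *tiles*, each ending at the first visit to $o$ that gives it at least $d$ observations. By the strong Markov property, the tiles are i.i.d., with law $\pi$, say. Their durations have mean $\mu=d+O(1)$ and variance $O(1)$.

Put $\kappa=\sum_u\pi(u)^2$. Every $d$-step path from $o$ to $o$ is a tile, so $\kappa\geq(P_2^d)_{oo}$. Since also $\kappa>0$ for each $d$, the ratio $\kappa/\lambda^d$ is bounded away from zero. By Equation 1, we can choose integers $a$ such that
$$a\sqrt\kappa\to\infty,\qquad a\mu=o(r).$$

A *word* $w$ is a list of tiles, and $|w|$ denotes its duration. A *fresh word* consists of i.i.d. tiles whose number is chosen independently of them. A *seam* is a fresh word with $U+U'+1$ tiles, where $U,U'$ are independent and uniform on $\{0,\ldots,a-1\}$. Seams have expected duration $o(r)$.

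For tiles $u,v$ and words $A_1,A_2,A_3$, a *transposition* is the replacement
$$uA_1vA_2uA_3v\ \longmapsto\ uA_3vA_2uA_1v.$$
A transposition inside a window leaves its score unchanged. Indeed, since $|u|,|v|\geq d$, no row extends beyond both ends of a displayed copy of $u$ or $v$. The rows in $uA_1v$ and $uA_3v$ simply trade places, and the last $d$ observations do not change.

**Proposition 3.2** (Exchanging two words). *Independent seams $g_1,\ldots,g_4$ can be coupled with independent seams $\tilde g_1,\ldots,\tilde g_4$ so that, with high probability, a transposition turns*
$$g_1A_1g_2A_2g_3A_3g_4\quad\text{into}\quad\tilde g_1A_3\tilde g_2A_2\tilde g_3A_1\tilde g_4,$$
*simultaneously for all words $A_1,A_2,A_3$.*

*Proof.* Define a *planted pair* as $(XuY,X'uY')$. Here $X,Y,X',Y'$ are independent fresh words with tile counts uniform on $\{0,\ldots,a-1\}$, and $u$ is independent of them with law $\pi(u)^2/\kappa$.

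We compare this law with that of two independent seams. The tile counts have the same law in both cases. Given these counts, the two planted positions are independent and uniform on sets of sizes $D,D'$, where $D/a$ and $D'/a$ are bounded away from zero in probability. The conditional likelihood ratio is
$$\frac1{\kappa DD'}\sum_{i,j}\mathbb 1\{\text{tile }i\text{ of the first word equals tile }j\text{ of the second}\},$$
summed over those positions. Under independent seams it has mean one. Since $\sum_u\pi(u)^3\leq\kappa^{3/2}$, its variance is at most
$$\frac1{\kappa DD'}+\frac1{\sqrt\kappa}\left(\frac1D+\frac1{D'}\right),$$
which tends to zero in probability. The total variation distance between the two laws is therefore $o(1)$.

It now suffices to treat independent planted pairs
$$(g_1,g_3)=(XuY,X'uY'),\qquad(g_2,g_4)=(\bar Xv\bar Y,\bar X'v\bar Y').$$
Transposing at $u$ and $v$ gives
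$$(\tilde g_1,\tilde g_3)=(XuY',X'uY),\qquad(\tilde g_2,\tilde g_4)=(\bar X'v\bar Y,\bar Xv\bar Y').$$
These are again independent planted pairs. □

#### 3.3.2 The influence of a seam

Write $\|\nu-\nu'\|$ for the largest discrepancy between two laws on a half-line, and $\mathcal L$ for the law of a random variable. We need two elementary bounds.

**Proposition 3.3.** *If $\xi_1,\ldots,\xi_M$ are independent real variables, then*
$$\mathbb E\Big\|\frac1M\sum_j\delta_{\xi_j}-\frac1M\sum_j\mathcal L(\xi_j)\Big\|\leq2M^{-1/3}.\tag{2}$$
*If $\zeta_1,\ldots,\zeta_M$ are independent and $\xi$ is any real variable, then*
$$\frac1M\sum_j\mathbb E\|\mathcal L(\xi\mid\zeta_j)-\mathcal L(\xi)\|\leq2M^{-1/3}.\tag{3}$$

*Proof.* On a fixed half-line $A$, the mean squared discrepancy in Equation 2 is at most $1/(4M)$. The same holds in Equation 3 after averaging over $j$, because the variables $\mathbb P(\xi\in A\mid\zeta_j)-\mathbb P(\xi\in A)$ are projections of one centred indicator onto orthogonal subspaces.

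Take the open and closed upper half-lines at the $i/J$ quantiles of the nonrandom law, for $0<i<J$. The norm is at most $1/J$ plus the largest discrepancy on these half-lines. Both left sides are thus at most $1/J+\sqrt{J/(2M)}$. Choose $J=\lceil M^{1/3}\rceil$. □

Fix an integer $K\geq4$, and put $b=\lfloor r/(K+3)\rfloor$. Given a word $w$, possibly infinite to the left, extend it to a two-sided sequence with i.i.d. tiles. Let $\nu(w)$ be the law of the score at the origin $\tau$ steps after the end of $w$, where $\tau$ is independent and uniform on $\{1,\ldots,b\}$.

Transpositions within the last $r-b$ observations of $w$ leave $\nu(w)$ unchanged. Also, for independent fresh words $V,V'$,
$$\|\mathbb E_{V,V'}\,\nu(VwV')-\nu(w)\|\leq\mathbb E|V'|/b,\tag{4}$$
because the only difference is a shift of the uniform origin by $|V'|$. A subscript on $\mathbb E$ indicates the variables being averaged.

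**Proposition 3.4.** *Let $g,\zeta,g'$ be independent seams. Uniformly over words $X,Y$ with $|Y|\leq r-2b$,*
$$\mathbb E\|\nu(Xg\zeta g'Y)-\mathbb E_\zeta\,\nu(Xg\zeta g'Y)\|=o(1),\tag{5}$$
$$\mathbb E\|\nu(Xg\zeta)-\nu(Xg)\|=o(1),\qquad\mathbb E\|\nu(\zeta g'Y)-\nu(g'Y)\|=o(1).\tag{6}$$

*Proof.* Fix $M$, and use independent seams to form
$$W=X\,g_1\zeta_1g_1'\,Y\,g_2\zeta_2g_2'\cdots g_M\zeta_Mg_M'.$$
Let $G$ collect all the $g_j$ and $g_j'$, and set
$$\Delta_j=\mathbb E\big\|\mathbb E[\nu(W)\mid G,\zeta_j]-\mathbb E[\nu(W)\mid G]\big\|.$$
Applying Equation 3, conditionally on $G$, to a draw from $\nu(W)$ gives $M^{-1}\sum_j\Delta_j\leq2M^{-1/3}$.

For $j>1$, apply Proposition 3.2 to $g_1,g_1',g_j,g_j'$, independently of all the $\zeta$ variables. This exchanges the positions of $\zeta_1$ and $\zeta_j$ and preserves the law of $G$. With high probability, the transposition lies within the last $r-b$ observations of $W$ and so preserves $\nu(W)$. Hence $\Delta_1=\Delta_j+o(1)$, and $\Delta_1\leq2M^{-1/3}+o(1)$.

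By Jensen's inequality, this bound still holds when $g_2,g_2',\ldots,g_M,g_M'$ are averaged inside the norm. Equation 4 then removes everything after $Y$. As $M$ is arbitrary, Equation 5 follows.

For the first part of Equation 6, take $Y$ empty, average $g'$ inside the norm, and use Equation 4. For the second part, take $X$ empty and average $g$. □

#### 3.3.3 Reduction to unordered blocks

A *block* is a word $gFg'$ with independent parts, where $g,g'$ are seams and $F$ is fresh with $\lfloor b/\mu\rfloor$ tiles. Its duration is $b+o_{\mathbb P}(r)$. Using independent tile counts, cut a two-sided i.i.d. tile sequence into alternating blocks and seams,
$$\cdots B_0\zeta_0B_1\zeta_1B_2\cdots.$$
Let $w_i$ be the word running from $B_{i-K+1}$ to $B_i$ inclusive. With high probability, $|w_i|\leq r-2b$, and any window ending between $1$ and $b$ steps after $B_i$ contains $w_i$. The score of that window then uses at most $4b$ further observations on either side, which we call its left and right *contexts*.

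**Proposition 3.5** (Removing time order). *There is a map $\nu^*$ from multisets of $K$ blocks to laws on $\mathbb R$ with the following property.*

*Fix $s$, $M$ and indices $i_0,\ldots,i_s$ with $6M\leq|i_l-i_{l'}|<K$ for $l\neq l'$. Let $\hat S_l$ be the score $\tau_l$ steps after $B_{i_l}$, where the $\tau_l$ are independent and uniform on $\{1,\ldots,b\}$. Given the blocks, draw $S_l^*$ independently from $\nu^*(B_{i_l-K+1},\ldots,B_{i_l})$. Then, for every set*
$$\mathcal E=\big\{(x_0,\ldots,x_s):\#\{l\geq1:x_l\geq x_0\}\leq q\big\},$$
*we have*
$$|\mathbb P(\hat S\in\mathcal E)-\mathbb P(S^*\in\mathcal E)|\leq4(s+1)M^{-1/3}+o(1).$$

*Proof.* Every one-coordinate section of $\mathcal E$ is a half-line, the empty set or $\mathbb R$. We first replace the contexts of each score, one at a time, by private i.i.d. tiles used for that score alone. We then remove the dependence on seams and block order.

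*Step 1: right contexts.* Consider score $l$, and put $i=i_l$. Let $T$ be the vector of the other scores, with any replacements already made. Let $X$ consist of all tiles up to the end of $B_i$. Using new independent counts, cut the tiles following $X$ as
$$g_1F_1g_1'\cdots g_MF_Mg_M',\tag{7}$$
where $g_j,g_j'$ are seams and each $F_j$ has $5\lfloor b/\mu\rfloor$ tiles.

For large $r$, this stretch ends no later than $B_{i+6M}$. It is therefore contained in $w_{i_{l'}}$ whenever $i_{l'}>i$. With high probability, scores with $i_{l'}<i$ do not involve it. Thus, with high probability, transpositions within the stretch leave $T$ unchanged.

For each $j>1$, use Proposition 3.2 to exchange $F_1$ and $F_j$. Construct these couplings from the seams in Equation 7 and independent randomness only. Keep the tile counts that define the blocks fixed. Each altered sequence then has the original law and, with high probability, the same $T$. In it, $X$ is followed by $\tilde g^{(j)}F_j$, where $\tilde g^{(j)}$ is a seam. Put $\tilde g^{(1)}=g_1$.

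Let $\xi_j$ be the score computed from $X\tilde g^{(j)}F_j$, continued by private tiles, at a new uniform origin between $1$ and $b$ steps after $\tilde g^{(j)}$. The continuation is unused with high probability, and shifting the origin by $|\tilde g^{(j)}|$ costs $o(1)$ in total variation. So the current probability of $\mathcal E$ equals
$$\mathbb E\Big[\frac1M\sum_j\mathbb 1\{(\xi_j,T)\in\mathcal E\}\Big]+o(1),\tag{8}$$
with $\xi_j$ placed in coordinate $l$.

Given $X$ and all the $\tilde g^{(j)}$, the $\xi_j$ are independent with laws $\nu(X\tilde g^{(j)})$. Since $X$ ends in a seam, Equations 2 and 6 give
$$\mathbb E\Big\|\frac1M\sum_j\delta_{\xi_j}-\nu(X)\Big\|\leq2M^{-1/3}+o(1).$$
The norm controls all half-lines at once, so it applies to the section selected by $T$, even though $T$ depends on the $F_j$. Equation 8 is therefore within $2M^{-1/3}+o(1)$ of
$$\mathbb E\big[\nu(X)\{x:(x,T)\in\mathcal E\}\big].$$
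This is the probability of $\mathcal E$ after score $l$ receives a private right context.

*Step 2: left contexts.* Once all right contexts are private, cut the tiles preceding $w_i$ as in Equation 7, reading backwards. This stretch lies in $w_{i_{l'}}$ whenever $i_{l'}<i$. With high probability, it is unused by scores with $i_{l'}>i$.

Repeat Step 1, drawing a new right context and origin for each $j$. The $\xi_j$ now have conditional laws $\nu(\tilde g^{(j)}w_i)$. Since $w_i$ begins with a seam, the second part of Equation 6 replaces these laws by $\nu(w_i)$.

Steps 1 and 2 together cost $4(s+1)M^{-1/3}+o(1)$. After them, the scores are conditionally independent given the blocks and seams, with laws $\nu(w_{i_l})$.

*Step 3: block order.* Define
$$\bar\nu(B_1,\ldots,B_K)=\mathbb E_{\zeta_0,\ldots,\zeta_K}\,\nu(\zeta_0B_1\zeta_1\cdots B_K\zeta_K).$$
Every seam between two blocks of $w_K$ has a seam on each side of it. We average them out one at a time, using Equation 5 and Jensen's inequality, and add the two outer seams using Equation 4. This gives $\mathbb E\|\nu(w_K)-\bar\nu\|=o(1)$.

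By Proposition 3.2, exchanging two nonadjacent blocks changes $\bar\nu$ by $o(1)$ in expected norm. Such exchanges generate all permutations when $K\geq4$. Since $K$ is fixed and the blocks are i.i.d., the average $\nu^*$ of $\bar\nu$ over all permutations satisfies $\mathbb E\|\nu(w_K)-\nu^*\|=o(1)$. Replacing the $s+1$ conditional laws one at a time completes the proof. □

#### 3.3.4 Coverage guarantee

The next bound applies to the reduced model. Its proof is in Appendix A.

**Proposition 3.6.** *Let the $B_i$ be i.i.d., and let $\nu_i=\nu^*(B_{i-K+1},\ldots,B_i)$ for a symmetric map $\nu^*$. Given all the $B_i$, draw $Q$ from $\nu_0$. If integers $L\geq2$ and $m\geq1$ satisfy $(L+1)(m+1)\leq K$, then for $x\geq0$,*
$$\mathbb P\Big(\sum_{j=1}^m\nu_{-j}[Q,\infty)\leq x\Big)^2\leq\frac L{L-1}\cdot\frac{2x+1}{m+1}.$$

We can now prove the main result.

**Proposition 3.7** (Coverage below the critical order). *If $r\lambda^{d/2}/d\to\infty$, then*
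$$\limsup\bar p\leq\sqrt{c(\rho)\alpha},\qquad c(\rho)=\min_{L\in\{2,3,\ldots\}}\frac{2L}{L-1}\max\Big\{1,\frac{L+1}\rho\Big\}.$$
*If also $\rho\geq1$, then $\liminf\bar p\geq\frac2\pi\arcsin\sqrt\alpha$.*

*Proof.* Fix $L\geq2$, $\delta>0$, and integers $s$ and $M$. Put
$$\theta=\min\Big\{\frac1{L+1},\frac1\rho\Big\},\qquad\gamma=\frac\alpha{\rho\theta},\qquad m=\lfloor\theta K\rfloor-1.$$
Take $K$ large enough that $\alpha(K+3)/(\rho m)<\gamma+\delta$. Let $i_0=2K$, and draw $i_1,\ldots,i_s$ independently and uniformly from $\{2K-m,\ldots,2K-1\}$. Set $t_l=i_lb+\tau_l$, with $\tau_l$ as in Proposition 3.5.

The origins $t_1,\ldots,t_s$ are a uniform sample from $mb$ origins, whose lags behind $t_0$ lie between $1$ and $(m+1)b$. For large $r$, we have $(m+1)b\leq n$. If MSCP misses at $t_0$, at most $k+h$ of these $mb$ origins have score at least $S_{t_0}$. This proportion is eventually below $\gamma+\delta$. Taking $q=(\gamma+2\delta)s$ in $\mathcal E$, stationarity and Chebyshev's inequality give
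$$\mathbb P(N_0<k)\leq\mathbb P\big((S_{t_0},\ldots,S_{t_s})\in\mathcal E\big)+\frac1{4s\delta^2}.$$

Start block $B_1$ just after the first visit to $o$ following time zero. For large $K$, earlier observations are unused with high probability, so they may be replaced by i.i.d. tiles. Block $B_i$ ends at time $ib+o_{\mathbb P}(r)$. Since $\tau_l$ is uniform on $b$ values, replacing each $S_{t_l}$ by $\hat S_l$ costs $o(1)$ in total variation. The indices satisfy the separation condition of Proposition 3.5, except with probability at most $6M(s+1)^2/m$.

In the reduced model, given the blocks and $S_0^*$, the indicators $\mathbb 1\{S_l^*\geq S_0^*\}$ are i.i.d. with mean $m^{-1}\sum_{j=1}^m\nu_{i_0-j}[S_0^*,\infty)$. If this mean exceeds $\gamma+3\delta$, then $\mathcal E$ has conditional probability at most $1/(4s\delta^2)$. Propositions 3.5 and 3.6 now yield
$$\limsup\bar p\leq\sqrt{\frac L{L-1}\cdot\frac{2(\gamma+3\delta)m+1}{m+1}}+\frac1{2s\delta^2}+\frac{4(s+1)}{M^{1/3}}+\frac{6M(s+1)^2}m.$$
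Let $K$, $M$ and $s$ tend to infinity, in that order, and then let $\delta\to0$. Minimizing over $L$ proves the upper bound.

For the lower bound, let $S_t$ count the visits to $o$ in the window. This is determined by the first entries of the rows and the last $d$ observations, so it is a lag-$d$ score. The functional central limit theorem for finite Markov chains gives
$$n^{-1/2}(S_{-\lfloor nu\rfloor}-S_0)\Rightarrow\sigma\{\mathsf B(\rho+u)-\mathsf B(\rho)-\mathsf B(u)\},\qquad0\leq u\leq1,$$
where $\mathsf B$ is Brownian motion. Here $\sigma>0$, because the return time to $o$ is not constant. When $\rho\geq1$, the limit is itself a nondegenerate Brownian motion. By the continuous mapping theorem, $N_0/n$ converges in law to the time it spends above zero. Lévy's arcsine law gives $\mathbb P(N_0<k)\to\frac2\pi\arcsin\sqrt\alpha$. □

*Remark.* Since $r\lambda^{d/2}=e^{H_2(d^*-d)/2}$, for any $\varepsilon>0$ the hypotheses of Propositions 3.7 and 3.1 hold, respectively, when
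$$d\leq d^*-\frac{(2+\varepsilon)\log\log r}{H_2}\qquad\text{and}\qquad d\geq d^*+\frac{(2+\varepsilon)\log\log r}{H_2}.$$

## 4 Discussion

The lag order determines whether MSCP can be repaired by adjusting its nominal level. Below the critical order, running it at level $\alpha^2/c(\rho)$ gives limiting coverage at least $1-\alpha$ for every learner. Above it, no fixed positive level guarantees coverage greater than $1/(1+\rho)$. Better coverage then requires assumptions on the learner or a different method, such as the feedback updates of Wang & Hyndman (2024).

These are asymptotic worst-case results for a fixed finite-state chain and a fixed horizon. The learners in the lower bounds are deliberately poor, and accurate models can cover much better. We have not determined the best constant in the square-root bound, a useful finite-sample error term, or the behaviour within $O(\log\log r)$ lags of $d^*$.

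## References

Arratia, R, D Martin, G Reinert & MS Waterman (1996). Poisson process approximation for sequence repeats, and sequencing by hybridization. *Journal of Computational Biology* **3**(3), 425–463.

Barber, RF & A Pananjady (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Cheng, C, R Liang & RF Barber (2026). Rolling conformal prediction in sequential model training. arXiv:2609.26951.

Chikina, M, A Frieze & W Pegden (2017). Assessing significance in a Markov chain without mixing. *Proceedings of the National Academy of Sciences* **114**(11), 2860–2864.

Dyer, M, A Frieze & S Suen (1994). The probability of unique solutions of sequencing by hybridization. *Journal of Computational Biology* **1**(2), 105–110.

Halkiewicz, SMS (2026). Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422.

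Jiang, H, RF Barber, A Pananjady & Y Xie (2026). Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.

Kille, B, R Groot Koerkamp, D McAdams, A Liu & TJ Treangen (2024). A near-tight lower bound on the density of forward sampling schemes. *Bioinformatics*.

Motahari, AS, G Bresler & DNC Tse (2013). Information theory of DNA shotgun sequencing. *IEEE Transactions on Information Theory* **59**(10), 6273–6289.

Oliveira, RI, P Orenstein, T Ramos & JV Romano (2024). Split conformal prediction and non-exchangeable data. *Journal of Machine Learning Research* **25**.

Schleimer, S, DS Wilkerson & A Aiken (2003). Winnowing: local algorithms for document fingerprinting. In: *Proceedings of ACM SIGMOD*, pp.76–85.

Ukkonen, E (1992). Approximate string-matching with q-grams and maximal matches. *Theoretical Computer Science* **92**(1), 191–211.

Wang, X & RJ Hyndman (2024). Online conformal inference for multi-step time series forecasting. Working paper, Monash University. Later versions: arXiv:2410.13115.

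Williams, WH & ML Goodman (1971). A simple method for the construction of empirical confidence limits for economic forecasts. *Journal of the American Statistical Association* **66**(336), 752–754.

Zhai, PS, M Cheng & WB Wu (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.

Zheng, F & A Proutiere (2024). Conformal predictions under Markovian data. arXiv:2407.15277.

## Appendix A Proof of Proposition 3.6

*Proof.* Put $\ell=m+1$ and $\Lambda_j^\pm=\sum_{i=1}^j\nu_{\pm i}[Q,\infty)$.

We begin with the counting argument of Chikina, Frieze & Pegden (2017). Let $\omega=\nu_0+\cdots+\nu_m$ and $A=\{q:\omega[q,\infty)\leq2x+1\}$. Then $\omega(A)\leq2x+1$. Shifting time by $m-j$ shows that
$$\mathbb P(\Lambda_{m-j}^-\leq x,\ \Lambda_j^+\leq x)\leq\mathbb E\,\nu_{m-j}(A).$$
Summing over $j$ and using $\Lambda_{m-j}^-\leq\Lambda_m^-$ gives
$$\sum_{j=0}^m\mathbb P(\Lambda_m^-\leq x,\ \Lambda_j^+\leq x)\leq2x+1.\tag{9}$$

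Their proof continues by conditional independence of the past and the future. That fails here, because the two directions remove different blocks from the same window. We use a packing argument instead.

Let $W$ be the multiset $\{B_{1-K},\ldots,B_0\}$. The $i$th backward *move* deletes $B_{1-i}$ and inserts $B_{1-i-K}$. Given $(W,Q)$, the first $K$ moves are exchangeable.

Divide the first $(L+1)\ell-1$ moves into consecutive *runs*. Each run starts again from $W$ with a total of zero and applies the next unused moves in turn. After each move, it adds to its total the mass that $\nu^*$ of the current multiset assigns to $[Q,\infty)$. It ends when the total exceeds $x$, or after $\ell$ moves, whichever comes first.

Let $R$ be the number of completed runs, with lengths $\sigma_1,\ldots,\sigma_R$. Then $R\geq L\geq2$, and fewer than $\ell$ moves are left over. Permuting the completed runs preserves both their probability and their division into runs. Hence the lengths are exchangeable given $R$.

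Set $I=\mathbb 1\{\sigma_1=\ell\}=\mathbb 1\{\Lambda_m^-\leq x\}$. At most $L$ runs have length $\ell$. On the event $I=1$, we also have $\sigma_2+\cdots+\sigma_R\geq(L-1)\ell$. Exchangeability therefore gives
$$\mathbb E[IR]\leq L,\qquad\mathbb E[I\sigma_2]\geq(L-1)\ell\,\mathbb E[I/R].$$
By Cauchy–Schwarz,
$$(\mathbb EI)^2\leq\mathbb E[IR]\,\mathbb E[I/R]\leq\frac L{(L-1)\ell}\,\mathbb E[I\sigma_2].\tag{10}$$

On the event $I=1$, the second run starts at move $\ell+1$. The $i$th forward move deletes $B_{i-K}$ and inserts $B_i$. For $j\leq m$, we have $\ell+j\leq K$. Thus, given $W$, $Q$ and the first $\ell$ backward moves, the next $j$ backward moves have the same law as the first $j$ forward moves. Consequently,
$$\mathbb E[I\sigma_2]=\sum_{j=0}^m\mathbb P(I=1,\ \sigma_2>j)=\sum_{j=0}^m\mathbb P(\Lambda_m^-\leq x,\ \Lambda_j^+\leq x).$$
Equations 9 and 10 complete the proof. □
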